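# Tight Exponents for the Worst-Case Margin of MMD Kernels on Generalized Multiple-Instance Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Doran, Latham and Ray proved that the maximum mean discrepancy (MMD) kernel separates every generalized multiple-instance (GMI) concept. We determine the worst-case margin of this separation, up to logarithmic factors in the exponent. Our example consists of bags of $m$ instances on a line, labeled positive when every instance type occurs. For every instance kernel and every mixture of bandwidths, the MMD kernel has margin at most $\exp(-\Omega(m^{1/3}))$ on this example, while the box-counting and earth-mover's distance kernels have margin $m^{-O(1)}$. Conversely, every GMI concept with $T$ types and hit thresholds at least $1/m$ is separated with margin $\exp(-O(m^{1/3}\log^4(mT)))$ by an MMD kernel whose instance kernel is built from the types. For an RBF instance kernel of fixed width, the exponent on our example is $2/5$. The negative results concern margins, and hence classifiers of bounded norm.

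## 1 Introduction

The label of a structured object often depends on which kinds of parts it contains. A photograph shows a complete table setting, for example, if it has a plate, a glass, a knife and a fork, however few of its segments each one occupies. The generalized multiple-instance (GMI) setting models such tasks. An object is a "bag" of instances, and its label is determined by the "attractive" and "repulsive" instance types that occur in it.

Doran *et al.* [2016] model bags as distributions and prove that the MMD kernel, a Gaussian kernel applied to mean embeddings [Christmann and Steinwart, 2010; Muandet *et al.*, 2012], separates every GMI concept. On this basis they propose distribution kernels as a unifying framework. They observe that the MMD hypothesis space subsumes that of the specialized box-counting kernel [Tao *et al.*, 2004], and they expect the earth-mover's distance (EMD) kernel to behave much like the MMD kernel.

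Their proof uses universality, so it does not bound the margin, which controls the usual guarantees for support vector machines (SVMs). Can their theorem be strengthened to give an inverse-polynomial margin, at least when the box-counting kernel has one and the instance kernel may be chosen freely?

We show that it cannot. For the concept "every type occurs" on bags of $m$ instances, every MMD kernel has margin exponentially small in $m^{1/3}$, even if its instance kernel is designed for this one concept. Moreover, for each instance kernel there is a distribution over bags on which nearly half of the bags must fall below this margin.

Next, we show that the exponent $1/3$ is optimal. It is attained for every GMI concept, up to logarithmic factors, by an instance kernel that hashes the types into a few buckets. The standard radial basis function (RBF) instance kernel of fixed width does worse on our example, with exponent $2/5$.

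Finally, we show that the box-counting and EMD kernels separate the same example with inverse-polynomial margin. Table 1 collects these results.

Table 1: Margins for the concept of Definition 3. The bag-level bandwidth is optimized in the last three rows.

| Bag kernel | Margin | Proposition |
|---|---|---|
| Box counting | $\Omega(m^{-3/2})$ | 4 |
| EMD | $\Omega(m^{-4})$ | 5 |
| MMD, best instance kernel | $\exp(-m^{1/3+o(1)})$ | 1 and 2 |
| MMD, RBF instance kernel of fixed width | $\exp(-m^{2/5+o(1)})$ | 3 |

## 2 The GMI Model and Bag Margins

In this section, we recall the model GMI-GEN of Doran *et al.* [2016] and introduce our example. We take the instance space $\mathcal X$ to be the compact support of the instance distribution. It contains disjoint closed types $C_1,\dots,C_T$. The remaining instances also form a closed set, so the indicator of each type is continuous. The type indices are divided into an attractive set $\mathcal A$ and a repulsive set $\mathcal R$.

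A bag $B$ is a probability measure on $\mathcal X$, and we write $p_t=B(C_t)$. The bag *hits* type $t$ if $p_t>0$ and *misses* it otherwise. It is *$\pi$-admissible* if every $p_t$ lies in $\{0\}\cup[\pi,1]$. When its thresholds are all at least $\pi$, GMI-GEN generates only such bags. Given integers $0\le\alpha\le|\mathcal A|$ and $0\le\rho\le|\mathcal R|$, the label $F(B)$ is $+1$ if $B$ hits at least $\alpha$ attractive types and misses at least $\rho$ repulsive types. Otherwise it is $-1$.

**Definition 1 (Margin).** *Let $K$ be a positive-definite kernel on a set of labeled bags, scaled so that $\sup_BK(B,B)=1$. Its margin is*
$$\sup_{\|f\|\le1,\ b\in\mathbb R}\ \inf_B\ F(B)\,(f(B)+b),$$
*where the norm is that of the reproducing kernel Hilbert space (RKHS) of $K$.*

An instance kernel $k$ with feature map $\phi$ defines the mean embedding $\mu_k(B)=\mathrm E_{x\sim B}\,\phi(x)$ and the MMD kernel
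$$K_{k,\gamma}(B,B')=\exp\big(-\gamma\|\mu_k(B)-\mu_k(B')\|^2\big).$$
Our negative results apply to a larger class.

**Definition 2 (MMD mixture).** *An MMD mixture over $k_1,\dots,k_J$ is a kernel $\sum_{j}\int K_{k_j,\gamma}\,\mathrm d\omega_j(\gamma)$, where the $\omega_j$ are nonnegative measures on $[0,\infty)$ whose masses sum to one.*

By a theorem of Schoenberg [1938], the case $J=1$ already includes every continuous, normalized radial function that is positive definite on all Hilbert spaces, applied to the MMD. Larger $J$ covers convex combinations of kernels built on several instance kernels.

**Definition 3 (Checklist concept).** *Let $m\ge2$, $T=\lfloor m/2\rfloor$ and $\mathcal X=\{0,1,\dots,T\}\subset\mathbb R$. Each of the points $1,\dots,T$ is an attractive type, $\alpha=T$, and there are no repulsive types. The set $\mathcal B_m$ consists of the empirical distributions of $m$ instances, with repetition allowed.*

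These bags are $1/m$-admissible. We identify each with its vector $c\in\mathbb Z_{\ge0}^T$ of type counts, where $\sum_tc_t\le m$ and all remaining instances lie at $0$. The bag is positive exactly when no count is zero.

The mean embedding is affine in $c$. Hence the MMD has the form $|c-c'|$, where $|\cdot|^2$ is a positive semidefinite quadratic form. Every MMD mixture therefore extends to a translation-invariant kernel on $\mathbb R^T$, and each function in its RKHS extends with the same norm. We use these extensions freely, along with the standard descriptions of the RKHS of a sum or product of kernels [Aronszajn, 1950].

## 3 Separating GMI-GEN Concepts with MMD Kernels

We first limit the margin of every MMD kernel and then give a matching construction. Last, we treat instance kernels such as the RBF kernel.

### 3.1 A Bound for Every Instance Kernel

On a small set, the functions available to a Gaussian kernel are nearly polynomials.

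**Lemma 1.** *Let $K$ be a mixture, of total weight at most one, of kernels $e^{-Q(c-c')}$ on $\mathbb R^T$, where each $Q$ is a positive semidefinite quadratic form. Given $\|f\|\le1$, $u\in\mathbb R^T$ and an integer $d\ge1$, there is a real polynomial $q$ of degree less than $d$ such that*
$$|f(u+v)-q(v)|^2\le(4eR/d)^d$$
*whenever $Q(v)\le R$ for all forms in the mixture.*

*Proof.* The kernel is the Fourier transform of a mixture $\omega$ of centered Gaussian measures. Thus $f(c)=\int e^{i\langle\xi,c\rangle}w(\xi)\,\mathrm d\omega(\xi)$ with $\|w\|_{L^2(\omega)}\le1$. To obtain $q$, replace $e^{i\langle\xi,v\rangle}$ in the formula for $f(u+v)$ by its Taylor polynomial of degree $d-1$, and take real parts.

The Taylor remainder is at most $|\langle\xi,v\rangle|^d/d!$. In each component, $\langle\xi,v\rangle$ is Gaussian with variance $2Q(v)\le2R$, so its moment of order $2d$ is at most $(4R)^dd!$. By Cauchy–Schwarz, the squared error is at most $(4R)^d/d!\le(4eR/d)^d$. □

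An arbitrary instance kernel may be very sensitive in some directions and flat in others, so we cannot apply Lemma 1 along a curve chosen in advance. We instead select among exponentially many versions of the quadratic curve of Minsky and Papert [1969], using the pigeonhole step from the partial coloring method of Beck [1981]. The selected curve defeats small values of $\gamma$. Its translates defeat all the others.

**Proposition 1.** *For every $\epsilon\in(0,\frac12)$ there are $c_0,\Lambda_0>0$ with the following property. Suppose that $\Lambda=m^{1/3}J^{-4/3}\ge\Lambda_0$, and let $k_1,\dots,k_J$ be any instance kernels for the checklist concept. There is a distribution $D_{\mathcal B}$ on $\mathcal B_m$, with equally likely labels, such that for every MMD mixture over $k_1,\dots,k_J$, every $\|f\|\le1$ and every $b$,*
$$\Pr_{B\sim D_{\mathcal B}}\big[F(B)(f(B)+b)>e^{-c_0\Lambda}\big]\le\tfrac12+\epsilon .$$
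*In particular, every MMD kernel has margin at most $\exp(-\Omega(m^{1/3}))$ on $\mathcal B_m$.*

*Proof.* Write $|\cdot|_j$ for the seminorm on count vectors given by $k_j$. Set
$$n=\Big\lfloor\Big(\frac{m}{10(J+1)}\Big)^{1/3}\Big\rfloor,\qquad L=\Big\lfloor\exp\frac{\epsilon n}{5000J}\Big\rfloor .$$
For large $\Lambda_0$, we have $n/J=\Theta(\Lambda)$ and $L\ge2$.

*Ordering the types.* Choose $J+1$ disjoint blocks of $n$ types. For a block $I$, let $Z_I$ be the set of vectors supported on $I$ with entries in $\{0,\dots,4n^2\}$. Let $\delta_j(I)$ be the largest $\delta\ge0$ for which $Z_I$ contains $L$ distinct points at pairwise $|\cdot|_j$-distance at least $\delta$. A maximal subset with pairwise distances greater than $\delta_j(I)$ has fewer than $L$ points. Hence fewer than $L$ closed balls of radius $\delta_j(I)$ cover $Z_I$.

For $j=1,\dots,J$ in turn, let $I_j$ maximize $\delta_j(\cdot)$ among the unused blocks, and put $\delta_j=\delta_j(I_j)$. Fix a set $S_j\subseteq Z_{I_j}$ of $L$ points at pairwise distance at least $\delta_j$. Call the remaining block $I_0$ and identify it with $\{1,\dots,n\}$. For each $j$, we can partition $Z_{I_0}$ into fewer than $L$ cells of $|\cdot|_j$-diameter at most $2\delta_j$.

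*Finding a short curve.* For $\sigma\in\{0,1\}^n$, define
$$v_\sigma(t)=\big(\sigma_s(t-2s)^2\big)_{s\in I_0}.$$
This vector lies in $Z_{I_0}$ for $t=0,\dots,2n$. Color $\sigma$ by the cells containing $v_\sigma(0)$, $v_\sigma(n)$ and $v_\sigma(2n)$ in each of the $J$ partitions.

There are fewer than $L^{3J}\le e^{n/8}$ colors. By Hoeffding's inequality, a Hamming ball of radius $n/4$ has at most $2^ne^{-n/8}$ elements. Some color class therefore contains $\sigma,\sigma'$ that differ in more than $n/4$ places. After exchanging them if necessary, the set $H=\{s:\sigma_s=1,\ \sigma'_s=0\}$ has more than $n/8$ elements.

Let $v(t)=v_\sigma(t)-v_{\sigma'}(t)$. This is a quadratic in $t$, with $|v(t)|_j\le2\delta_j$ at $t=0,n,2n$. The absolute values of the three Lagrange basis polynomials sum to at most $5/4$ on $[0,2n]$, so
$$|v(t)|_j\le3\delta_j\qquad(0\le t\le2n,\ 1\le j\le J).\tag{1}$$

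*The distribution.* Let $u$ equal $0$ on $H$, $4n^2+1$ on $I_0\setminus H$, and $1$ on all other types. Draw $t\in\{2s-1,2s:s\in H\}$ and $z_j\in S_j$ uniformly and independently, and output
$$c=u+v(t)+z_1+\dots+z_J .$$
Counts within the blocks lie in $[0,5n^2]$ and total at most $5(J+1)n^3\le m/2$. The other counts total at most $T\le m/2$, so $c\in\mathcal B_m$. A type $s\in H$ has count $(t-2s)^2$, and every other count is positive. The label is therefore $+1$ for odd $t$ and $-1$ for even $t$.

Split the mixture as $K_{\rm lo}+K_{\rm hi}$, where $K_{\rm lo}$ contains the pairs $(j,\gamma)$ with $\gamma\delta_j^2\le\ln L$. Then $f=f_{\rm lo}+f_{\rm hi}$, and each part has norm at most one in its own RKHS.

*Large $\gamma$.* Consider one component $(j,\gamma)$ of $K_{\rm hi}$, and fix every random choice except $z_j$. The Gram matrix of the resulting $L$ bags has off-diagonal entries at most $1/L$, so its operator norm is at most $2$. Consequently $\mathrm E\,g(c)^2\le(2/L)\|g\|^2$ for every $g$ in the RKHS of this component.

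Equivalently, the Gram matrix indexed by all $N$ outcomes $(t,z_1,\dots,z_J)$ has operator norm at most $2N/L$. This property passes to mixtures. Thus $\mathrm E\,f_{\rm hi}(c)^2\le2/L$, and
$$\Pr\big[|f_{\rm hi}(c)|>L^{-1/4}\big]\le2L^{-1/2}.\tag{2}$$

*Small $\gamma$.* Fix $z_1,\dots,z_J$. By Equation 1, Lemma 1 applies to $f_{\rm lo}$ with $R=9\ln L$ and $d=\lceil300\ln L\rceil$. Since $(4eR/d)^d\le e^{-d}\le1/L$, the function $f_{\rm lo}(c)+b$ is within $L^{-1/2}$ of a polynomial in $t$ of degree less than $2d$.

If this polynomial has the strictly correct sign at both $2s-1$ and $2s$, it has a root between them. This happens for at most $2d$ values of $s$. Its sign is therefore strictly correct with probability at most $\frac12+d/|H|$.

Together with Equation 2, this gives
$$\Pr\big[F(c)(f(c)+b)>2L^{-1/4}\big]\le\frac12+\frac{8d}{n}+\frac2{\sqrt L}.$$
Here $8d/n\le0.48\epsilon+8/n$. For large $\Lambda_0$ and small $c_0$, the right side is at most $\frac12+\epsilon$ and $2L^{-1/4}\le e^{-c_0\Lambda}$. □

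Some restriction on $J$ is necessary. With one instance kernel per type, each component can detect the absence of its own type, and the average has margin $\Omega(1/T)$.

Because Proposition 1 concerns a constant fraction of the bags, it also applies to soft margins.

**Corollary 1.** *For large $m$ and every instance kernel $k$, there is a distribution on $\mathcal B_m$ with the following property. For any $\gamma$ and any $N$ training bags labeled by the checklist concept, the SVM with kernel $K_{k,\gamma}$ and penalty $C$ has expected hinge loss at least $1/3$, unless $CN\ge\exp(\Omega(m^{1/3}))$.*

*Proof.* The SVM minimizes $\frac12\|f\|^2$ plus $C$ times the total training hinge loss. Comparison with the zero classifier gives $\|f\|\le\sqrt{2CN}$. Apply Proposition 1 with $J=1$ and $\epsilon=1/10$. If $\sqrt{2CN}\,e^{-c_0\Lambda}\le1/6$, then the hinge loss is at least $5/6$ with probability at least $2/5$. □

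### 3.2 A Matching Construction

We now consider an arbitrary GMI concept with $T\ge1$ types, on all $\pi$-admissible bags. Put $\ell=\ln(3T/\pi)$. We will use the Gaussian to find a short list containing every type of large mass, and a polynomial to finish the classification. This follows the division of labor between a decision tree and Chebyshev polynomials in the work of Klivans and Servedio [2004].

The *weight* of a polynomial is the sum of the absolute values of its coefficients. A polynomial has *size* at most $s$ if its degree is at most $s$ and its weight is at most $e^s$.

**Lemma 2.** *For any set $S$ of types and any $\tau\in[\pi,1]$, there is a polynomial $g_S$ of size $O(|S|\ell^2+\sqrt{\tau/\pi}\,\ell^3)$ such that $F(B)g_S(p)\ge1$ for every $\pi$-admissible bag with $p_t\le\tau$ for all $t\notin S$.*

*Proof.* Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d=\lceil\sqrt{\tau/\pi}\log_2(8T)\rceil$, and set
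$$\chi(x)=\frac{\mathsf T_d(1+(\pi-x)/\tau)}{\mathsf T_d(1+\pi/\tau)} .$$
Since $\mathsf T_d(1+y)\ge2^{d\sqrt y-1}$ for $0\le y\le1$, we have $\chi(0)=1$ and $|\chi|\le1/(4T)$ on $[\pi,\tau]$. The weight of $\chi$ is at most $(9/\pi)^d$.

For $U\subseteq S$, define
$$x_U=|U\cap\mathcal A|+\sum_{t\in\mathcal A\setminus S}(1-\chi(p_t))-\alpha+\tfrac12,$$
$$y_U=|(S\setminus U)\cap\mathcal R|+\sum_{t\in\mathcal R\setminus S}\chi(p_t)-\rho+\tfrac12 .$$
On the bags under consideration, both have absolute value in $[\frac14,T+1]$. If $U^*$ is the set of types in $S$ that the bag hits, then the bag is positive exactly when $x_{U^*}$ and $y_{U^*}$ are both positive.

We combine the two signs by the method of Beigel *et al.* [1995], which builds on Newman [1964]. Let
$$P(x)=\prod_{i=-2}^{\lfloor\log_2(T+1)\rfloor}(x+2^i)^2 .$$
For $x\in[\frac14,T+1]$, we have $P(x)\ge1/8$. The factor with $2^i\le x<2^{i+1}$ also shows that $0\le P(-x)\le P(x)/9$. Define
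$$G(x,y)=128\big[P(x)P(y)-P(-x)P(y)-P(x)P(-y)-P(-x)P(-y)\big].$$
When $|x|,|y|\in[\frac14,T+1]$, the product $P(|x|)P(|y|)$ is more than twice the sum of the other three. Hence $G\ge1$ if both arguments are positive, and $G\le-1$ otherwise. The degree of $G$ is $O(\ell)$. Its weight and its absolute value on this range are at most some $W=e^{O(\ell^2)}$.

Finally, let $w=4TW$ and
$$g_S(p)=2\sum_{U\subseteq S}G(x_U,y_U)\prod_{t\in U}\frac{wp_t}{\pi}.$$
Only sets $U\subseteq U^*$ contribute. Put $Z=\prod_{t\in U^*}(wp_t/\pi)\ge1$. The summand for $U^*$ has the correct sign and magnitude at least $Z$. The others have total magnitude at most $ZW((1+1/w)^T-1)\le Z/2$. Thus $F(B)g_S(p)\ge1$.

The degree of $g_S$ is $|S|+O(d\ell)$, and its weight is at most $\exp(O(|S|\ell^2+d\ell^2))$. □

Next we join these local classifiers. Let $k_{\rm type}(x,x')$ be $1$ if $x$ and $x'$ belong to the same type and $0$ otherwise. Its mean embedding is the vector $p$.

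**Lemma 3.** *Let $k_0$ and $k_1$ be instance kernels, with $k_0(x,x)\le\kappa$. Suppose that a finite set $Y$ in the feature space of $k_1$ and numbers $\delta>0$, $h$ and $\tau\in[\pi,1]$ satisfy:*

1. *Every $\pi$-admissible bag has $\mu_{k_1}(B)$ within distance $\delta$ of $Y$.*
2. *Each $y\in Y$ has a set $S_y$ of at most $h$ types such that $p_t\le\tau$ for all $t\notin S_y$ whenever $\|\mu_{k_1}(B)-y\|\le2\delta$.*

*Then for some $\gamma>0$, the instance kernel $k=\gamma k_1+k_{\rm type}+k_0$ gives $K_{k,1}$ margin at least*
$$\exp\Big(-O\big(\kappa+\ln|Y|+h\ell^3+\sqrt{\tau/\pi}\,\ell^4\big)\Big).$$

*Proof.* We may assume $h\le T$. Let $s\ge1$ be the bound from Lemma 2 on the sizes of the $g_{S_y}$, so that $\ln s=O(\ell)$. Put $E=\ln(2|Y|)+s$ and $\gamma=E/\delta^2$. Define
$$f(B)=e^{-\|\mu_{k_0}(B)\|^2-\|p\|^2}\sum_{y\in Y}e^{-\gamma\|\mu_{k_1}(B)-y\|^2}g_{S_y}(p).$$
Terms with $y$ within $2\delta$ of $\mu_{k_1}(B)$ have the correct sign, and one of them has magnitude at least $e^{-E}$. The remaining terms total at most $|Y|e^se^{-4E}\le e^{-E}/2$ in magnitude. Hence $F(B)f(B)\ge\frac12e^{-\kappa-1-E}$.

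The kernel $K_{k,1}$ is a product of three Gaussian kernels, one for each summand of $k$. The factors involving $\mu_{k_0}$ and $\mu_{k_1}$ have norm at most one in their respective spaces. For the third factor, the expansion over multi-indices
$$e^{-\|p-p'\|^2}=\sum_\beta\frac{2^{|\beta|}}{\beta!}\big(e^{-\|p\|^2}p^\beta\big)\big(e^{-\|p'\|^2}p'^\beta\big)$$
shows that $e^{-\|p\|^2}p^\beta$ has norm at most $\sqrt{\beta!}$. Therefore $\|f\|\le|Y|e^ss^{s/2}$. Dividing $f$ by its norm proves the claim. □

It remains to find an embedding with a small net and short lists. We use a count-min sketch [Cormode and Muthukrishnan, 2005]. The list property required of it is of the kind used in group testing by Indyk *et al.* [2010].

**Proposition 2.** *For every GMI concept with $T\ge1$ types and every $\pi\in(0,1]$, there is a continuous instance kernel, depending on the types and on $\pi$, whose MMD kernel has margin at least*
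$$\exp\big(-O(\pi^{-1/3}\ln^4(3T/\pi))\big)$$
*on the $\pi$-admissible bags. The instance kernel can be taken universal whenever $\mathcal X$ admits a universal kernel.*

*Proof.* Let $M=\lceil4\pi^{-1/3}\rceil$ and $d=\lceil\log_2T\rceil+1$. Choose independent uniformly random maps $H_1,\dots,H_d$ from the types to $M$ buckets. Given sets $E_1,\dots,E_d$ of at most $M/2$ buckets each, say that type $t$ *survives* if $H_i(t)\in E_i$ for all $i$.

For fixed sets, the probability that more than $Md$ types survive is at most $(T2^{-d})^{Md+1}\le2^{-Md-1}$. There are at most $2^{Md}$ choices of sets. We can therefore fix maps for which at most $Md$ types survive under every choice.

Let $k_1$ have one feature for each pair $(i,\beta)$, namely the indicator of the union of the types with $H_i(t)=\beta$. Then $\mu_{k_1}(B)\in[0,1]^{Md}$ lists the bucket masses. Divide this cube into subcubes of diameter at most $\delta=1/M$. Form $Y$ by choosing one bag embedding from each subcube that contains any. This gives Condition 1 of Lemma 3, with $\ln|Y|=O(M\ell^2)$.

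For $y\in Y$, let $E_i$ consist of the buckets $\beta$ with $y_{i,\beta}>2/M$. There are fewer than $M/2$ of them. Let $S_y$ be the set of surviving types. Every other type lies in a bucket whose mass under $y$ is at most $2/M$. If $\|\mu_{k_1}(B)-y\|\le2\delta$, then such a type has $p_t\le4/M\le\pi^{1/3}$.

Now apply Lemma 3 with $h=Md$ and $\tau=\pi^{1/3}$. Take $k_0$ to be a universal kernel bounded by one if there is one, and zero otherwise. The RKHS of $k$ contains that of $k_0$, so universality is preserved. □

### 3.3 Well-Conditioned Instance Kernels

The kernel above deliberately makes different types look alike. An RBF instance kernel keeps them apart. On any set of integers, the eigenvalues of the Gram matrix of $e^{-\beta(x-x')^2}$ lie between the minimum and maximum of the function $\theta\mapsto\sum_{j\in\mathbb Z}e^{-\beta j^2+ij\theta}$. This function is positive by Poisson summation, so the condition number is bounded in terms of $\beta$ alone. Every instance kernel with bounded condition number has a larger exponent.

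**Proposition 3.** *Fix $\kappa\ge1$, and let $k$ be an instance kernel for the checklist concept whose Gram matrix on $\mathcal X$ has condition number at most $\kappa$. For large $m$, every MMD mixture over $k$ has margin at most $\exp(-\Omega(m^{2/5}))$. For some $\gamma$, the kernel $K_{k,\gamma}$ has margin at least $\exp(-O(m^{2/5}\log^4m))$. The constants depend only on $\kappa$.*

*Proof.* Rescale $k$ so that the eigenvalues of its Gram matrix lie in $[1,\kappa]$.

*Attaining the margin.* Let $h=\lceil m^{2/5}\rceil$, and let $Y$ consist of the embeddings of all bags of $h$ instances. Then $|Y|\le(T+1)^h$. The embedding of $h$ independent draws from a bag has mean squared error at most $\kappa/h$. Hence Condition 1 of Lemma 3 holds with $\delta=\sqrt{\kappa/h}$. This is Maurey's sampling argument [Pisier, 1981].

Let $S_y$ be the set of types occurring in the bag that defines $y$. The MMD dominates the Euclidean distance between mass vectors, so Condition 2 holds with $\tau=\min\{1,2\delta\}$. For $\pi=1/m$, we get $\sqrt{\tau/\pi}=O(m^{2/5})$. Apply Lemma 3 with $k_1=k$ and the positive semidefinite kernel $k_0=k-k_{\rm type}$. The resulting instance kernel is a multiple of $k$, as required.

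*Limiting the margin.* Absorb the factor $m^{-2}$ into $\gamma$. The seminorm on count vectors then satisfies $|v|\ge\|v\|_2$, and $|e_t|^2\le2\kappa$ for each coordinate vector $e_t$. Put $n=\lfloor(m/26)^{2/5}\rfloor$.

We use the dual polynomial for OR of Špalek [2008], together with the type of tail estimate exploited by Bun *et al.* [2018]. Let $\psi$ be the divided-difference weights on the nodes $\{0,2\}\cup\{j^2:1\le j\le n\}$, scaled so that $\psi(0)=1$. They annihilate polynomials of degree at most $n$, and
$$|\psi(j^2)|=\frac{4}{|j^2-2|}\cdot\frac{n!^2}{(n-j)!\,(n+j)!}\le\frac{4e^{-j^2/(2n)}}{|j^2-2|}.$$
Since $\sum_{j\ge1}4/|j^2-2|\le8$ and the weights sum to zero, $|\psi(2)|\le9$.

Normalize the positive part of $\psi$ to a distribution $\nu^-$, and the negative part to a distribution $\nu^+$. The common normalizing constant lies in $[1,9]$. The two distributions have equal moments up to order $n$, and
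$$\nu^+(0)=0,\qquad\nu^-(0)\ge\tfrac19,\qquad\mathrm E_{x\sim\nu^\pm}\,e^{x/(2n)}\le1+9e+8<e^4 .$$

Define random vectors $c^\pm\in\mathbb R^T$ with independent coordinates. The first $n$ have law $\nu^\pm$. The next $n$ are uniform on $\{1,1+V\}$, where $V=\lceil n^{3/2}\rceil$. The rest equal $1$.

By Markov's inequality, the first $n$ coordinates total more than $10n^2$ with probability at most $e^{-n}$. Otherwise all coordinates total at most $13n^{5/2}+T\le m$. Thus $c^\pm$ is a bag with label $\pm1$, except with probability at most $\eta=e^{-n}+(8/9)^n$.

Let $\Delta$ be the supremum of $\mathrm Ef(c^+)-\mathrm Ef(c^-)$ over $\|f\|\le1$. This is the distance between the two mean feature vectors. Since $\Delta^2$ is linear in the kernel, it suffices to bound it for a single $\gamma$.

Suppose that $\gamma\le1/(60\kappa n^3)$. Change the first $n$ coordinates from $\nu^+$ to $\nu^-$ one at a time, conditioning on all the others. By Lemma 1 with $d=n$ and $R=2\kappa\gamma n^4$, the function $f$ is within $e^{-n/2}$ of a polynomial of degree less than $n$ in the changing coordinate. The moments agree, so $\Delta\le2ne^{-n/2}$.

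Suppose instead that $\gamma>1/(60\kappa n^3)$. Conditional on the first $n$ coordinates, the mean feature vector has squared norm at most
$$\Big(\frac{1+e^{-\gamma V^2}}2\Big)^n\le\Big(\frac{1+e^{-1/(60\kappa)}}2\Big)^n .$$

In both cases $\Delta\le e^{-\Omega(n)}$. Since $|f|\le1$, conditioning $c^\pm$ on being a bag with label $\pm1$ changes each expectation by at most $2\eta$. Twice the margin is therefore at most $\Delta+4\eta\le e^{-\Omega(n)}$. □

## 4 Relationship to Prior Work

In this section, we evaluate two other bag kernels discussed by Doran *et al.* [2016] on the checklist concept. We then compare our results with earlier bounds.

**Box-Counting Kernel.** The kernel of Tao *et al.* [2004] has a Boolean feature for each axis-parallel box, indicating whether the bag meets it. In our example the boxes are the intervals of $\{0,\dots,T\}$.

**Proposition 4.** *The box-counting kernel has margin $\Omega(m^{-3/2})$ on the checklist concept.*

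*Proof.* There are at most $(T+1)^2$ features. After the kernel is normalized, the sum of the features for $\{1\},\dots,\{T\}$ has norm at most $(T+1)\sqrt T$. This sum equals $T$ on positive bags and is at most $T-1$ on negative bags. □

Thus the MMD kernel can reproduce box-counting classifiers, but in the worst case it needs an exponentially larger norm to do so.

**EMD.** On the line, the kernel $e^{-\gamma\,\mathrm{EMD}(B,B')}$ is positive definite. It has the same form as the MMD kernel, but its distance is not Hilbertian.

**Proposition 5.** *With $\gamma=1/T$, the EMD kernel has margin $\Omega(m^{-4})$ on the checklist concept.*

*Proof.* Let $N_t$ count the instances at positions at most $t$. For $0\le t<T$ and $1\le i\le m$, let $s_{t,i}$ be $+1$ if $N_t\ge i$ and $-1$ otherwise. There are $M=Tm$ such signs. The EMD is $\sum_t|N_t-N'_t|/m$, which is $1/m$ times the Hamming distance between the sign vectors. The kernel therefore equals
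$$\prod_{t,i}\big(1-\beta+\beta s_{t,i}s'_{t,i}\big),\qquad\beta=\frac{1-e^{-1/M}}2\in\Big[\frac1{4M},\frac1{2M}\Big].$$
Expanding the product and using $(1-\beta)^M\ge\frac12$ shows that each monomial of degree at most two has norm $O(M)$.

The number of missed types is $\sum_{t=1}^T\sum_{i=0}^m\mathbf 1[N_{t-1}=i]\,\mathbf 1[N_t=i]$. Each indicator is affine in at most two signs, so this is a quadratic polynomial of weight $O(M)$. It has norm $O(M^2)$, vanishes on positive bags, and is at least one on negative bags. □

**Bounds for Arbitrary Kernels.** Ben-David *et al.* [2002] showed that some concept classes have no large-margin embedding. Sign-rank bounds give explicit obstructions of this kind, including for intersections of majorities [Bun *et al.*, 2019]. These arguments concern a class of concepts and apply to all kernels at once. They cannot give Proposition 1, which concerns a single concept that other kernels separate well.

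**Polynomials.** The checklist concept is the surjectivity function with a dummy symbol, whose threshold degree is $\tilde\Omega(\sqrt m)$ [Bun and Thaler, 2019]. Our moment-matching argument in Proposition 3 is closest to that line of work. However, the exponent $1/2$ does not carry over to MMD kernels. A Gaussian kernel can use different polynomials in different regions, which yields the smaller exponents $2/5$ and $1/3$.

**Specific Representations.** Khardon and Servedio [2005] prove limitations for Boolean kernels, and Bengio *et al.* [2005] do so for local kernels such as the Gaussian. Zweig and Bruna [2022] separate architectures for set functions by their width. In Proposition 1, the instance features may have any dimension and may depend on the concept. Szabó *et al.* [2016] give learning rates for kernels on mean embeddings under regularity assumptions on the target. Our results quantify how large the norm of a separating function must be for GMI targets.

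## 5 Conclusion

We have determined how far the representation theorem of Doran *et al.* [2016] can be strengthened in terms of margin. With the best instance kernel and polynomially many types, the worst-case margin of the MMD kernel is $\exp(-\pi^{-1/3+o(1)})$. On our example, an RBF instance kernel of fixed width raises the exponent to $2/5$, while the box-counting and EMD kernels have inverse-polynomial margin. These results do not bound the misclassification rate of classifiers that rely on exponentially small margins. They do show that kernels able to represent the same GMI concept can differ exponentially in the norm they need.

## References

[Aronszajn, 1950] N. Aronszajn. Theory of reproducing kernels. *Transactions of the American Mathematical Society*, 68:337–404, 1950.

[Beck, 1981] J. Beck. Roth's estimate of the discrepancy of integer sequences is nearly sharp. *Combinatorica*, 1:319–325, 1981.

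[Beigel *et al.*, 1995] R. Beigel, N. Reingold, and D. Spielman. PP is closed under intersection. *Journal of Computer and System Sciences*, 50(2):191–202, 1995.

[Ben-David *et al.*, 2002] S. Ben-David, N. Eiron, and H. Simon. Limitations of learning via embeddings in Euclidean half spaces. *Journal of Machine Learning Research*, 3:441–461, 2002.

[Bengio *et al.*, 2005] Y. Bengio, O. Delalleau, and N. Le Roux. The curse of highly variable functions for local kernel machines. In *Advances in Neural Information Processing Systems*, 2005.

[Bun and Thaler, 2019] M. Bun and J. Thaler. The large-error approximate degree of AC⁰. In *Proceedings of APPROX/RANDOM*, 2019.

[Bun *et al.*, 2018] M. Bun, R. Kothari, and J. Thaler. The polynomial method strikes back: Tight quantum query bounds via dual polynomials. In *Proceedings of the ACM Symposium on Theory of Computing*, 2018.

[Bun *et al.*, 2019] M. Bun, N. Mande, and J. Thaler. Sign-rank can increase under intersection. arXiv:1903.00544, 2019.

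[Christmann and Steinwart, 2010] A. Christmann and I. Steinwart. Universal kernels on non-standard input spaces. In *Advances in Neural Information Processing Systems*, 2010.

[Cormode and Muthukrishnan, 2005] G. Cormode and S. Muthukrishnan. An improved data stream summary: The count-min sketch and its applications. *Journal of Algorithms*, 55(1):58–75, 2005.

[Doran *et al.*, 2016] G. Doran, A. Latham, and S. Ray. A unifying framework for learning bag labels from generalized multiple-instance data. In *Proceedings of the International Joint Conference on Artificial Intelligence*, 2016.

[Indyk *et al.*, 2010] P. Indyk, H. Ngo, and A. Rudra. Efficiently decodable non-adaptive group testing. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2010.

[Khardon and Servedio, 2005] R. Khardon and R. Servedio. Maximum margin algorithms with Boolean kernels. *Journal of Machine Learning Research*, 6:1405–1429, 2005.

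[Klivans and Servedio, 2004] A. Klivans and R. Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. *Journal of Computer and System Sciences*, 68(2):303–318, 2004.

[Minsky and Papert, 1969] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[Muandet *et al.*, 2012] K. Muandet, K. Fukumizu, F. Dinuzzo, and B. Schölkopf. Learning from distributions via support measure machines. In *Advances in Neural Information Processing Systems*, 2012.

[Newman, 1964] D. Newman. Rational approximation to $|x|$. *Michigan Mathematical Journal*, 11:11–14, 1964.

[Pisier, 1981] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[Schoenberg, 1938] I. Schoenberg. Metric spaces and completely monotone functions. *Annals of Mathematics*, 39(4):811–841, 1938.

[Špalek, 2008] R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

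[Szabó *et al.*, 2016] Z. Szabó, B. Sriperumbudur, B. Póczos, and A. Gretton. Learning theory for distribution regression. *Journal of Machine Learning Research*, 17(152):1–40, 2016.

[Tao *et al.*, 2004] Q. Tao, S. Scott, N. Vinodchandran, and T. Osugi. SVM-based generalized multiple-instance learning via approximate box counting. In *Proceedings of the International Conference on Machine Learning*, 2004.

[Zweig and Bruna, 2022] A. Zweig and J. Bruna. Exponential separations in symmetric neural networks. In *Advances in Neural Information Processing Systems*, 2022.
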